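# Slicing and Unbalancing Do Not Commute: Sharp Sample Complexity and Exact Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport compares positive measures of arbitrary mass, and slicing reduces transport problems to the real line. Bonet et al. (2024) combined these operations in both orders. This gave two losses, SUOT and USOT, meant to be as cheap as sliced transport in samples and in time. We determine how far this holds for Kullback-Leibler penalties of strength $\rho$, and find that the order is decisive.

We answer their question on the sample complexity of USOT. For the cost $|s-t|^p$ and data of width $R$, the minimax number of samples for accuracy $\varepsilon$ is $e^{\Theta(R^p/\rho)}(\rho/\varepsilon)^2$. It is free of the dimension but exponential in $1/\rho$, whereas $O((R^p/\varepsilon)^2)$ samples suffice for SUOT at every $\rho$.

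We then solve one-dimensional unbalanced transport between $N$ arbitrarily weighted points exactly in $O(N\log^3N)$ operations. This covers the Hellinger-Kantorovich distance on the line and gives an exact near-linear algorithm for SUOT. In contrast, USOT with three directions is as hard as linear programming, and no power of USOT is a metric.

## 1 Introduction

Point clouds, histograms and cell populations are positive measures whose masses may differ and whose supports may contain outliers. A loss for such data should tolerate both features. It should also be estimable from few samples in high dimension, and computable in about the time needed to read the data.

**Unbalanced and Sliced Optimal Transport.** Unbalanced optimal transport (UOT) replaces the marginal constraints of optimal transport (OT) by penalties (Liero et al., 2018; Chizat et al., 2018). The standard penalty is the Kullback-Leibler (KL) divergence. Sliced OT averages one-dimensional problems (Rabin et al., 2012). Each of them is solved by a sort, and the average is estimated at a dimension-free rate (Nadjahi et al., 2020). Bonet et al. (2024) merged the two ideas: their *sliced unbalanced OT* (SUOT) reweights each projection separately, and their *unbalanced sliced OT* (USOT) reweights the inputs once. USOT was the more accurate of the two in their experiments.

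**Statistical guarantees.** Bonet et al. (2024) show that SUOT inherits any rate valid on the line, such as that of Vacher and Vialard (2022) for smooth densities. For USOT they leave the sample complexity open, with simulations that point to a dimension-free rate. The bounds of Andrade et al. (2026) concern entropic UOT, a different loss.

**Algorithms on the line.** Fast exact solvers exist for linear versions of the problem. These include one-sided assignment (Aggarwal et al., 1995; Bonneel and Coeurjolly, 2019), metric costs (Sato et al., 2020; Chapel and Tavenard, 2025) and partial matching of unit masses (Bai et al., 2023). Angrick et al. (2026) solve the last one in time $O(pN\log^2N)$. With KL penalties the problem is nonlinear and every weight changes. The reference method is then the approximate Frank-Wolfe scheme of Séjourné et al. (2022), on which Bonet et al. (2024) build. Agazzotti et al. (2026) give a network simplex method for general costs. We know of no published subquadratic exact algorithm for KL penalties.

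**Contributions.** We settle the statistical and computational questions for both losses with KL penalties. Every entry below is proved here, except the metric property of SUOT, which is due to Bonet et al. (2024).

| | SUOT | USOT |
|---|---|---|
| Samples for accuracy $\varepsilon$, in any dimension | $O((R^p/\varepsilon)^2)$ | $e^{\Theta(R^p/\rho)}(\rho/\varepsilon)^2$ |
| Time for $N$ points and $K$ directions | exact in $O(KN(d+\log^3N))$ | as hard as linear programming for $K=d=3$ |
| Triangle inequality | holds for $\mathrm{SUOT}^{1/2}$ when $p=2$ | fails, even up to a constant |

**Outline.** Section 2 fixes the definitions. Section 3 contains the statistical results and Section 4 the computational ones. Proofs are in Appendices A and B.

## 2 Background

### 2.1 Notations

The mass of a positive measure $\alpha$ is $m(\alpha)$. For $\theta\in\mathbb S^{d-1}$ we set $\theta^\star(x)=\langle\theta,x\rangle$, and $\theta^\star_\sharp\alpha$ is the image of $\alpha$ under this map. If $\mu=w\alpha$, then $\mathrm{KL}(\mu|\alpha)=\int(w\log w-w+1)\,d\alpha$. If $\mu$ has no density, $\mathrm{KL}(\mu|\alpha)=+\infty$. We write $\mathrm{kl}(s|\eta)$ for the divergence between the Bernoulli laws of parameters $s$ and $\eta$.

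### 2.2 Unbalanced Optimal Transport

Given a cost $\mathrm C$ and $\rho_1,\rho_2>0$,
$$\mathrm{UOT}(\alpha,\beta)\triangleq\inf_{\pi\ge0}\int \mathrm C\,d\pi+\rho_1\mathrm{KL}(\pi_1|\alpha)+\rho_2\mathrm{KL}(\pi_2|\beta),\tag{1}$$
where $\pi_1,\pi_2$ are the marginals of $\pi$. Imposing $(\pi_1,\pi_2)=(\alpha,\beta)$ gives $\mathrm{OT}(\alpha,\beta)$. For $\rho_1=\rho_2=1$, the cost $|x-y|^2$ yields the squared Gaussian-Hellinger-Kantorovich distance. The cost $-\log\cos^2(\min\{|x-y|,\pi/2\})$ yields the squared Hellinger-Kantorovich distance.

### 2.3 Sliced Variants

Fix $p\ge1$, the cost $\mathrm C_1(s,t)=|s-t|^p$ on $\mathbb R$, and any probability measure $\sigma$ on $\mathbb S^{d-1}$. Outside Sections 4.1 and 4.2 we take $\rho_1=\rho_2=\rho$.

**Definition 2.1** (Bonet et al., 2024). With $\mathrm{SOT}(\mu,\nu)\triangleq\int\mathrm{OT}(\theta^\star_\sharp\mu,\theta^\star_\sharp\nu)\,d\sigma(\theta)$, let
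$$\mathrm{SUOT}(\alpha,\beta)\triangleq\int\mathrm{UOT}(\theta^\star_\sharp\alpha,\theta^\star_\sharp\beta)\,d\sigma(\theta),$$
$$\mathrm{USOT}(\alpha,\beta)\triangleq\inf_{\pi_1,\pi_2\ge0}\mathrm{SOT}(\pi_1,\pi_2)+\rho\mathrm{KL}(\pi_1|\alpha)+\rho\mathrm{KL}(\pi_2|\beta).$$

For probability measures $\alpha,\beta$, let $V(\alpha,\beta)$ be the last infimum restricted to probability measures $\pi_1,\pi_2$. Minimizing over the common mass of $\pi_1$ and $\pi_2$ gives, for $a,b>0$,
$$\mathrm{USOT}(a\alpha,b\beta)=\rho\big(a+b-2\sqrt{ab}\,Z\big),\qquad Z\triangleq e^{-V(\alpha,\beta)/2\rho}.\tag{2}$$
The optimal mass is $\sqrt{ab}\,Z$. In particular, $\mathrm{USOT}(\alpha,\beta)\le\min\{V(\alpha,\beta),2\rho\}$.

## 3 Sample Complexity of Sliced Unbalanced OT and Unbalanced Sliced OT

By (2), known masses $a,b$ only multiply estimation errors by $\sqrt{ab}$. We therefore work with probability measures $\alpha,\beta$, and with their empirical measures $\hat\alpha_n,\hat\beta_n$ on $n$ i.i.d. samples each.

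We say that $(\alpha,\beta)$ has *width at most $R$* if $\mathsf X=\operatorname{supp}\alpha\cup\operatorname{supp}\beta$ is compact and $\theta^\star(\mathsf X)$ has diameter at most $R$ for every $\theta\in\operatorname{supp}\sigma$. This holds if $\mathsf X$ has diameter at most $R$.

### 3.1 Sliced Unbalanced Optimal Transport

Our first bound needs no regularity, and its constant involves neither $d$ nor $\rho$.

**Theorem 3.1** (SUOT: Sample complexity). *If $(\alpha,\beta)$ has width at most $R$, then*
$$\mathbb E\big|\mathrm{SUOT}(\hat\alpha_n,\hat\beta_n)-\mathrm{SUOT}(\alpha,\beta)\big|\le\frac{20pR^p}{\sqrt n}.$$

### 3.2 Unbalanced Sliced Optimal Transport

Bonet et al. (2024) prove strong duality for finitely supported $\sigma$, and conjecture it for the uniform measure. For KL penalties it holds for every $\sigma$. The balanced analogue was studied by Kitagawa and Takatsu (2023).

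**Proposition 3.2** (USOT: Strong duality). *If $(\alpha,\beta)$ has width at most $R$, then*
$$\mathrm{USOT}(\alpha,\beta)=\sup\ \int\rho(1-e^{-f/\rho})\,d\alpha+\int\rho(1-e^{-g/\rho})\,d\beta.\tag{3}$$
*Here $f=\int f_\theta\circ\theta^\star\,d\sigma$ and $g=\int g_\theta\circ\theta^\star\,d\sigma$, and the supremum is over bounded measurable families with $f_\theta(s)+g_\theta(t)\le\mathrm C_1(s,t)$ on $\theta^\star(\mathsf X)^2$. The optimal marginals $\pi_1^*,\pi_2^*$ exist and are unique.*

The statistical error is governed by how uneven the optimal reweighting is.

**Theorem 3.3** (USOT: Sample complexity). *Let $(\alpha,\beta)$ have width at most $R$, and set $\kappa\triangleq\|d\pi_1^*/d\alpha\|_{L^2(\alpha)}+\|d\pi_2^*/d\beta\|_{L^2(\beta)}$. Then*
$$\mathbb E\big|\mathrm{USOT}(\hat\alpha_n,\hat\beta_n)-\mathrm{USOT}(\alpha,\beta)\big|\le\frac{10pR^p\kappa}{\sqrt n},\qquad\kappa\le2e^{pR^p/2\rho}.$$

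So the rate is dimension-free. A similar exponential factor appeared in the first bounds for entropic OT (Genevay et al., 2019) and was later removed (Mena and Niles-Weed, 2019). Here no estimator can remove it. Define
$$\mathcal R_n\triangleq\sup_{d,\sigma}\ \inf_{\hat T}\ \sup_{\alpha,\beta}\ \mathbb E\big|\hat T-\mathrm{USOT}(\alpha,\beta)\big|,$$
where $\hat T$ is any function of the two samples and $(\alpha,\beta)$ has width at most $R$.

**Theorem 3.4** (USOT: Minimax risk). *If $\xi\triangleq R^p/\rho\ge6$, then for all $n\ge1$,*
$$\frac{\rho}{1500}\min\Big\{1,\frac{e^{\xi/8}}{\sqrt n}\Big\}\le\mathcal R_n\le40\rho\min\Big\{1,\frac{e^{p\xi}}{\sqrt n}\Big\}.$$

Up to absolute constants, accuracy $\varepsilon<\rho/1500$ thus requires $e^{\Theta(\xi)}(\rho/\varepsilon)^2$ samples, and the plug-in estimator achieves this. Taking $\xi$ of order $\log n$, and using Theorem 3.3 for smaller $\xi$, the worst risk over $\rho$ is of order $R^p/\log n$. For SUOT it is $O(R^p/\sqrt n)$.

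### 3.3 Comparative Analysis

On the line, a point that gains weight is coupled to one that loses weight, and this forces $\kappa\le2$. In USOT, a very rare point can correct many projections at once, so its weight may grow exponentially. The loss then depends on a part of $\alpha$ that the sample does not contain. This happens already for uniform directions in $\mathbb R^3$, and it also destroys the metric structure.

**Theorem 3.5** (USOT: Uniform directions). *Let $d\ge3$ and let $\sigma$ be uniform.*

*(i) There is $c=c(d,p)>0$ with the following property. If $\rho\le c$ and $n\le\frac12\exp(c\rho^{-1/p})$, then every estimator of USOT has expected error at least $c\rho$ for some pair of probability measures on the unit ball.*

*(ii) For all $\rho,A>0$, there are compactly supported probability measures such that*
$$\mathrm{USOT}(\alpha,\beta)>A\big(\mathrm{USOT}(\alpha,\gamma)+\mathrm{USOT}(\gamma,\beta)\big).$$
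*Hence no positive power of USOT is a metric.*

## 4 Computing SUOT and USOT

We count arithmetic operations, comparisons, exponentials, logarithms and cost evaluations on real numbers at unit price.

### 4.1 Background: Optimality Conditions on the Line

Let $\alpha$ and $\beta$ have positive weights $(\alpha_i)_{i\le I}$ and $(\beta_j)_{j\le J}$, and let $N=I+J$. For a cost matrix $\mathrm C$, put
$$\Delta_{ij}=\mathrm C_{i+1,j}-\mathrm C_{ij},\qquad\omega_{ij}=\Delta_{ij}-\Delta_{i,j+1}.$$
The matrix is *Monge* if all $\omega_{ij}\ge0$. This holds for sorted points on the line and any convex function of $s-t$.

To potentials $(f,h)$, where $h$ stands for $-g$, we attach the masses
$$a_i=\alpha_ie^{-f_i/\rho_1},\qquad b_j=\beta_je^{h_j/\rho_2}.$$
Problem (1) is convex and coercive. Its minimizers have positive marginals, because the entropy has slope $-\infty$ at zero. So $\pi\ge0$ is optimal if and only if, for some $(f,h)$,
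$$\pi_1=a,\qquad\pi_2=b,\qquad f_i-h_j\le\mathrm C_{ij},\ \text{ with equality when }\pi_{ij}>0.\tag{4}$$
If $(a,b)$ were known, the north-west corner rule would give $\pi$ (Hoffman, 1963).

### 4.2 An Exact Solver for Sliced Unbalanced OT

**Theorem 4.1** (Exact one-dimensional UOT). *For any Monge matrix and any $\rho_1,\rho_2>0$, a deterministic algorithm computes an optimal plan and the optimal potentials of (1) in $O(N\log^3N)$ operations. The same bound holds for the Hellinger-Kantorovich distance on the line. Consequently, SUOT with $K$ directions is computed exactly in $O(KN(d+\log^3N))$ operations.*

We run the north-west corner rule with unknown potentials, and let them determine the masses along the way.

**Definition 4.2** (Staircase). A *staircase* starts at the cell $(1,1)$ with any $f_1\in\mathbb R$ and $h_1=f_1-\mathrm C_{11}$. At a cell $(i,j)$, its *excess* is $r=\sum_{l\le j}b_l-\sum_{k\le i}a_k$. It then makes a move with a parameter $\tau\in[0,1]$.

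- If $\tau=0$ (*column move*), it goes to $(i,j+1)$ and sets $h_{j+1}=f_i-\mathrm C_{i,j+1}$.
- If $0<\tau<1$ (*slack move*), it goes to $(i+1,j)$ and sets $f_{i+1}=f_i+\Delta_{ij}-(1-\tau)\omega_{ij}$.
- If $\tau=1$ (*row move*), it goes to $(i+1,j)$ and sets $f_{i+1}=f_i+\Delta_{ij}$.

A column move is forced after a slack move and when $i=I$. A row move is forced when $j=J$. In all other cases the cell is *free*, and:

- $\tau=0$ if $r<0$;
- $\tau=1$ if $r>0$, or if $r=\omega_{ij}=0$;
- $\tau$ is arbitrary if $r=0<\omega_{ij}$.

A staircase is *balanced* if it reaches $(I,J)$ with $r=0$.

**Proposition 4.3** (Optimality). *A balanced staircase exists. Its potentials satisfy (4), with a plan that can be recovered in $O(N)$ operations.*

Bisection on $f_1$ does not find this staircase, since each slack move brings a new real parameter. We search a discrete object instead. The *type* of a staircase is the sequence of the kinds of its moves. Types form a rooted tree $\mathcal T$ whose leaves have depth $N-2$. We order siblings by column $<$ slack $<$ row.

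**Proposition 4.4** (Structure of $\mathcal T$). *Each node has a description of constant size, from which its children are generated in $O(1)$ operations. The description includes a label in $\{1,\dots,2N^2\}$, and labels increase strictly from left to right on each level. The balanced staircase is unique, and any leaf can be compared with its type in $O(1)$ operations.*

Parametric search (Megiddo, 1979) would decide each branching by descending to a leaf, at total cost $O(N^2)$. The labels allow a much faster search.

**Proposition 4.5** (Multiscale search). *Consider an ordered tree whose leaves all have depth $H\ge2$. Suppose each node has at most three children, generated in $O(1)$ operations. Suppose also that nodes carry labels in $\{1,\dots,W\}$, increasing strictly along each level. If every leaf can be compared with a hidden leaf $z$ in $O(1)$ operations, then the path to $z$ can be found in $O(H\log^2H\log(2W))$ operations.*

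At scale $k$, the algorithm guesses each branching by looking at most $2^k$ levels ahead. The guess is wrong only $O(\log W)$ times per block of $2^k$ levels, as with light edges in a heavy path decomposition (Sleator and Tarjan, 1983). Each scale periodically checks the one below it and rewinds its errors, in the spirit of interactive coding (Schulman, 1996).

### 4.3 Complexity of Unbalanced Sliced OT

Let $A$ be a matrix with entries in $\{-1,0,1\}$, with $M$ nonzero entries and no zero column. Put
$$\gamma(A)=\min\{\|Ax\|_1:\ x\ge0,\ \|x\|_1=1\}.$$
Deciding whether $\gamma(A)=0$ is a normal form of linear programming: one homogenizes a bounded system and expands its coefficients in binary with doubling variables.

**Theorem 4.6** (USOT: Hardness). *Let $\sigma$ be uniform on the three coordinate directions of $\mathbb R^3$. From $A$ one can build, in $O(M)$ operations, two uniform probability measures on $M$ points of $\{1,\dots,2M\}^3$ with the following property. For $\varepsilon>0$ and $\rho=\varepsilon/(12M^2\log(2M))$, knowing their USOT within $\rho/(3M)$ distinguishes $\gamma(A)=0$ from $\gamma(A)\ge\varepsilon$.*

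A near-linear algorithm for USOT, polylogarithmic in $1/\rho$ and in the inverse accuracy, would thus give one for sparse linear programming. The reduction adapts the universality of three-way transportation polytopes (De Loera and Onn, 2006).

## 5 Conclusion

With KL penalties, SUOT keeps the guarantees of sliced OT: a parametric rate, uniform in $d$ and $\rho$, and exact computation in near-linear time. USOT also escapes the curse of dimension. However, its global reweighting can cost exponentially many samples in $1/\rho$, encodes linear programming, and breaks the triangle inequality.

These are worst-case statements. Theorem 3.3 identifies the benign instances as those with moderate $\kappa$. For uniform directions and $p>1$, the correct power of $1/\rho$ in the exponential, between $1/p$ and $1$, remains open. We have not implemented the solver or analyzed it in finite precision.

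## A Postponed Proofs for Section 3

Set $L=pR^{p-1}$ and $\Omega=LR=pR^p$.

### A.1 Strong duality: Proof of Proposition 3.2

For $\theta\in\operatorname{supp}\sigma$, the map $P_\theta=\theta^\star-\min_{\mathsf X}\theta^\star$ sends $\mathsf X$ into $[0,R]$. Let $\mathcal K$ be the set of pairs $(u,v)$ of $L$-Lipschitz functions on $[0,R]$ such that $u(s)+v(t)\le|s-t|^p$, $u(0)=0$ and $|v(0)|\le\Omega$. It is convex and compact, and it contains every $\mathrm C_1$-conjugate pair with $u(0)=0$. By Kantorovich duality, OT between probability measures on $[0,R]$ is therefore a maximum over $\mathcal K$.

Let $\mathcal P$ be the uniform closure of the set of pairs $(\int u_\theta\circ P_\theta\,d\sigma,\int v_\theta\circ P_\theta\,d\sigma)$, where $\theta\mapsto(u_\theta,v_\theta)\in\mathcal K$ is measurable. It is convex, and compact by the Arzelà-Ascoli theorem. Its members have oscillation at most $\Omega$. For probability measures $\mu,\nu$ on $\mathsf X$,
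$$\mathrm{SOT}(\mu,\nu)=\max_{(f,g)\in\mathcal P}\int f\,d\mu+\int g\,d\nu.$$
The inequality $\ge$ holds slice by slice. For the converse, choose for each $\theta$ the first best element of a fixed finite $\epsilon$-net of $\mathcal K$. This choice is measurable and loses at most $2\epsilon$.

Fan's (1953) minimax theorem exchanges inf and max for a real function that is concave and continuous on a compact convex set in one variable, and convex in the other. We apply it to
$$\int f\,d\mu+\int g\,d\nu+\rho\mathrm{KL}(\mu|\alpha)+\rho\mathrm{KL}(\nu|\beta),$$
over $\mathcal P$ and the probability measures with finite divergences. With the Gibbs variational formula, this gives
$$V=\max_{\mathcal P}\Big(-\rho\log\int e^{-f/\rho}d\alpha-\rho\log\int e^{-g/\rho}d\beta\Big).$$

A minimizer $(\mu,\nu)$ for $V$ exists by weak compactness and lower semicontinuity. It forms a saddle point with any maximizer $(f,g)$. The product of the two integrals above is then $Z^2$. Replace $(f,g)$ by $(f+\lambda,g-\lambda)$ so that both equal $Z$. The saddle point conditions read
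$$\mu=w\alpha,\quad\nu=w'\beta,\quad w=\frac{e^{-f/\rho}}Z,\quad w'=\frac{e^{-g/\rho}}Z,\quad\int f\,d\mu+\int g\,d\nu=\mathrm{SOT}(\mu,\nu).\tag{5}$$
In particular, $(\pi_1^*,\pi_2^*)=(Z\mu,Z\nu)$ is unique.

At $(f,g)$ the objective in (3) equals $2\rho(1-Z)=\mathrm{USOT}(\alpha,\beta)$, and $(f,g)$ is a uniform limit of admissible pairs. Weak duality follows from $\rho\mathrm{KL}(\pi_1|\alpha)\ge\int\rho(1-e^{-f/\rho})\,d\alpha-\int f\,d\pi_1$ and its analogue for $\beta$. ∎

### A.2 Upper bounds: Proof of Theorems 3.3 and 3.1

Keep the notation of (5), and write $\|w\|=\|w\|_{L^2(\alpha)}$ and $\|w'\|=\|w'\|_{L^2(\beta)}$. Then $\kappa=Z(\|w\|+\|w'\|)$.

Let $Y=\mathrm{USOT}(\hat\alpha_n,\hat\beta_n)-\mathrm{USOT}(\alpha,\beta)$. Testing the empirical problem with the fixed pair $(f,g)$ gives $\mathbb EY\ge0$. Hence $\mathbb E|Y|\le2\mathbb EY_+$.

To bound $Y_+$ we use self-normalized importance sampling (see Agapiou et al., 2017). Put $S=\int w\,d\hat\alpha_n$ and $\mu_n=w\hat\alpha_n/S$, and define $\nu_n$ likewise. If $\psi$ has oscillation at most $1$ and $\bar\psi=\psi-\int\psi\,d\mu$, then
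$$\int\psi\,d(\mu_n-\mu)=\int\bar\psi w\,d\hat\alpha_n+(1-S)\int\bar\psi\,d\mu_n.$$
The variables $\int\bar\psi w\,d\hat\alpha_n$ and $1-S$ are centered, with variance at most $\|w\|^2/n$. Therefore
$$\mathbb E\Big|\int\psi\,d(\mu_n-\mu)\Big|\le\frac{2\|w\|}{\sqrt n}.\tag{6}$$

*Transport term.* By duality over $\mathcal K$, one-dimensional OT is $L$-Lipschitz in each argument for the distance $W_1$. This distance is the $L^1$ distance between distribution functions. Applying (6) to indicators of half-spaces and integrating gives
$$\mathbb E|\mathrm{SOT}(\mu_n,\nu_n)-\mathrm{SOT}(\mu,\nu)|\le2\Omega(\|w\|+\|w'\|)/\sqrt n.$$

*Entropy terms.* We have
$$\rho\mathrm{KL}(\mu_n|\hat\alpha_n)-\rho\mathrm{KL}(\mu|\alpha)=\int\rho\log w\,d(\mu_n-\mu)-\rho\log S.$$
By (6), the integral has mean absolute value at most $2\Omega\|w\|/\sqrt n$.

Let $\zeta=e^{-\Omega/\rho}$. Since $\min w\ge\zeta\max w\ge\zeta$, we have $S\ge\zeta$. Convexity then gives $(-\rho\log S)_+\le\Omega(1-S)_+/(1-\zeta)$. The standard deviation of $w$ is at most $\|w-\min w\|\le(1-\zeta)\|w\|$. Thus $\mathbb E(-\rho\log S)_+\le\Omega\|w\|/\sqrt n$. The same bounds hold for $\nu_n$.

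Using $(\mu_n,\nu_n)$ as a competitor, we obtain
$$\mathbb E\big(V(\hat\alpha_n,\hat\beta_n)-V(\alpha,\beta)\big)_+\le5\Omega(\|w\|+\|w'\|)/\sqrt n.$$
The function $V\mapsto2\rho(1-e^{-V/2\rho})$ is concave and increasing, with slope $Z$ at $V(\alpha,\beta)$. So $\mathbb EY_+\le5\Omega\kappa/\sqrt n$. Finally, $Z\le1$ and $\|w\|^2\le\max w\le e^{\Omega/\rho}$, and likewise for $w'$. This proves Theorem 3.3.

Now take $d=1$ and $\sigma=\delta_1$, so that $\mathrm{USOT}=\mathrm{UOT}$. By (5), $f(x)+g(y)=\mathrm C_1(x,y)\ge0$ almost everywhere for an optimal coupling of $(\mu,\nu)$. On this coupling $w(x)w'(y)\le Z^{-2}$, and so
$$\|w\|^2=\int w\,d\mu\le Z^{-2}\int\frac{d\nu}{w'}=Z^{-2}.$$
By symmetry, $\kappa\le2$. Theorem 3.1 follows by applying this to every projection and integrating against $\sigma$. ∎

### A.3 Minimax risk: Proof of Theorem 3.4

The upper bound follows from Theorem 3.3, the inequality $p\xi\le2e^{p\xi/2}$, and $0\le\mathrm{USOT}\le2\rho$.

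For the lower bound we use Le Cam's two-point inequality. If two sampling laws are at total variation distance at most $1/2$ and their targets differ by $s$, then every estimator has risk at least $s/4$ under one of them.

By dilation we may take $R=1$, so $\rho=1/\xi$. Let $d=\lceil\xi\rceil$ and $q=1/d$, and let $\sigma$ be uniform on the basis $e_1,\dots,e_d$. Consider
$$\alpha_\eta=(1-\eta)\delta_0+\eta\,\delta_{(1,\dots,1)},\qquad\beta=q\sum_i\delta_{e_i},\qquad\eta=e^{-u},\quad u\in[\xi/2,\xi].$$
These pairs have width $1$, and $\xi\ge6$ ensures $\eta\le q/2$.

The competitors for $V$ are $\mu=\alpha_s$ and $\nu=\sum_i\nu_i\delta_{e_i}$. Their projections are Bernoulli laws, so
$$\mathrm{SOT}(\mu,\nu)=q\sum_i|s-\nu_i|\ge|s-q|,$$
with equality for $\nu=\beta$. Hence $V(\alpha_\eta,\beta)=\min_s|s-q|+\rho\,\mathrm{kl}(s|\eta)$.

At $s=q$, the derivative of $\rho\,\mathrm{kl}(s|\eta)$ is $\rho\log\frac{q(1-\eta)}{(1-q)\eta}\in[0,1]$. So $s=q$ is optimal, and $V=\rho\,\mathrm{kl}(q|\eta)$. Moreover $\mathrm{kl}(q|\eta)\le q\xi\le1$. By (2),
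$$\frac{d}{du}\mathrm{USOT}(\alpha_{e^{-u}},\beta)=\rho\,e^{-\mathrm{kl}(q|\eta)/2}\,\frac{q-\eta}{1-\eta}\ge\frac{\rho q}4\ge\frac{\rho}{8\xi}.$$

If $n\le e^{\xi/2}/2$, compare $u=\xi/2$ with $u=\xi$. The total variation distance between the sampling laws is at most $ne^{-\xi/2}\le1/2$. The risk is therefore at least $\rho/64$.

Otherwise, compare $u=\xi$ with $u=\xi-\delta$, where $\delta=e^{\xi/4}/(4\sqrt{2n})\le1/4$. The $\chi^2$ divergence for one sample is
$$\frac{e^{-\xi}(e^\delta-1)^2}{1-e^{-\xi}}\le2e^{-\xi}\delta^2.$$
The KL divergence for $n$ samples is thus at most $1/16$, and Pinsker's inequality bounds the total variation by $1/2$. The risk is at least $\rho\delta/(32\xi)$. Since $\xi\le8e^{\xi/8}$, this exceeds $\rho e^{\xi/8}/(1500\sqrt n)$. ∎

### A.4 Uniform directions: Proof of Theorem 3.5

Embedding $\mathbb R^3$ in $\mathbb R^d$ multiplies SOT by a positive constant depending on $(d,p)$. So it suffices to treat $d=3$.

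Let $U_r$ be the uniform probability measure on the centered sphere of radius $r$. Each of its projections is uniform on $[-r,r]$. Fix $h\in(0,1/2)$. Take $\delta\in(0,h)$ small enough that $\eta\triangleq e^{-h^2/\delta}\le h/2$, and set
$$\rho=\delta^p,\qquad\alpha=U_1,\qquad\beta=U_{1-\delta},\qquad\gamma=(1-\eta)U_1+\eta U_{1-h}.$$

*The pair $(\alpha,\beta)$.* Every probability measure $\mu$ on the sphere of radius $r$ satisfies $\mathrm{SOT}(\mu,\delta_0)=r^p/(p+1)$. Since $\mathrm{SOT}^{1/p}$ is a metric, $V(\alpha,\beta)\ge\rho/(p+1)$. By (2),
$$\mathrm{USOT}(\alpha,\beta)\ge\frac\rho{2(p+1)}.$$

*The pair $(\gamma,\beta)$.* Let $\mu=(1-s)U_1+sU_{1-h}$, with $s=\frac{\delta(1-h)}{h(1-\delta)}\le\delta/h$. On $[-(1-h),1-h]$, the projections of $\mu$ and $\beta$ have the same density $\frac1{2(1-\delta)}$. The monotone map between them is the identity there. It sends $[1-h,1]$ affinely onto $[1-h,1-\delta]$, and acts symmetrically on the negative side.

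So a mass at most $h$ moves, by at most $\delta$, and $\mathrm{SOT}(\mu,\beta)\le h\rho$. Also,
$$\mathrm{KL}(\mu|\gamma)=\mathrm{kl}(s|\eta)\le s\log(1/\eta)+2\eta\le2h.$$
Hence $\mathrm{USOT}(\gamma,\beta)\le3h\rho$.

*The pair $(\alpha,\gamma)$.* Here $\mathrm{USOT}(\alpha,\gamma)\le\rho\mathrm{KL}(\alpha|\gamma)\le2\eta\rho\le h\rho$.

Letting $h\to0$ proves (ii), because a dilation brings $\rho$ to any prescribed value. For (i), take $h=1/(12(p+1))$. The values at $(\alpha,\beta)$ and $(\gamma,\beta)$ then differ by at least $\rho/(4(p+1))$. The sampling laws are within total variation $n\eta$, where $\eta=\exp(-h^2\rho^{-1/p})$. Le Cam's inequality concludes. ∎

## B Postponed Proofs for Section 4

### B.1 Optimality: Proof of Proposition 4.3

*Existence.* Take a solution of (4). The north-west corner plan of $(a,b)$ is optimal for the balanced problem with a Monge cost (Hoffman, 1963). So $f_i-h_j=\mathrm C_{ij}$ on its support. As all masses are positive, this support is a chain from $(1,1)$ to $(I,J)$. From $(i,j)$ it goes to $(i,j+1)$ if $r<0$, to $(i+1,j)$ if $r>0$, and to $(i+1,j+1)$ if $r=0$.

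The first two steps are legal moves. In the third case, the constraints at $(i+1,j)$ and $(i,j+1)$ give $f_{i+1}-f_i\in[\Delta_{ij}-\omega_{ij},\Delta_{ij}]$. There are three possibilities.

- At the upper endpoint, make a row move. Then $r<0$, and a column move follows.
- In the interior, make a slack move and then the forced column move.
- At the lower endpoint, with $\omega_{ij}>0$, make a column move. Then $r>0$, and a row move follows.

This produces a balanced staircase.

*Recovering the plan.* Take any balanced staircase. Call a visited cell *tight* unless it was reached by a slack move. Tight cells satisfy $f_i-h_j=\mathrm C_{ij}$, and every row and column contains one.

The last tight cell of a row has $r\ge0$, and the last tight cell of a column has $r\le0$. At free cells this is the rule for moves. At the other cells it holds because $r$ decreases to $0$ along column $J$ and increases to $0$ along row $I$.

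The quantity $\min\{\sum_{k\le i}a_k,\sum_{l\le j}b_l\}$ is nondecreasing along the tight cells. Let $\pi$ assign to each tight cell the increment of this quantity, starting from $0$. The quantity equals the first sum at the end of each row, and the second sum at the end of each column. So $\pi$ has marginals $(a,b)$.

*Dual feasibility.* Let $(i,j')$ be the last tight cell of row $i$, and $(i+1,j'')$ the first tight cell of row $i+1$. Then $\Delta_{ij''}\le f_{i+1}-f_i\le\Delta_{ij'}$.

Fix a column $j$ and a tight cell $(i_0,j)$. For $i\ge i_0$ we have $j'\ge j$, so $f_{i+1}-f_i\le\Delta_{ij}$. For $i<i_0$ we have $j''\le j$, so $f_{i+1}-f_i\ge\Delta_{ij}$. Thus $i\mapsto f_i-\mathrm C_{ij}$ is maximal at $i_0$, where it equals $h_j$. This proves (4). ∎

### B.2 Structure of the tree: Proof of Proposition 4.4

Define the *positions* of a staircase as follows. Set $x_2=1$, and set $x_{i+j+1}=i+\tau$ when it leaves $(i,j)$ with parameter $\tau$. Both $x_t$ and $t-x_t$ are nondecreasing, and
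$$\lceil x_t\rceil\le x_{t+1}\le\lfloor x_t\rfloor+1.\tag{7}$$

Suppose the staircase has reached a cell whose indices sum to $t$. For $i<I$, $j<J$ and $i+j<t$, let $s_{ij}$ be $x_{i+j+1}-i$ clipped to $[0,1]$. For every row $i+1$ and column $j+1$ already visited,
$$f_{i+1}-f_i=\Delta_{i1}-\sum_j\omega_{ij}(1-s_{ij}),\qquad h_{j+1}-h_j=\mathrm C_{1j}-\mathrm C_{1,j+1}+\sum_i\omega_{ij}s_{ij}.\tag{8}$$

To check the first identity, let row $i$ be left from $(i,j^*)$ with parameter $\tau$. Then $s_{ij}$ equals $0$, $\tau$, $1$ for $j<j^*$, $j=j^*$, $j>j^*$ respectively, and the sum telescopes. For the second, let $(i^*,j)$ be the last tight cell of column $j$, left with parameter $\tau$. Then $h_{j+1}-h_j=\mathrm C_{i^*j}-\mathrm C_{i^*,j+1}+\tau\omega_{i^*j}$, where the last term is absent if $i^*=I$. Also $s_{ij}$ equals $1$, $\tau$, $0$ for $i<i^*$, $i=i^*$, $i>i^*$, and the sum telescopes again.

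**Lemma B.1** (Staircases do not cross). *Take two distinct staircases of equal length. They first differ either by $f_1<f_1'$, or by $\tau<\tau'$ at some cell. Then $x_t\le x_t'$ for all $t$. If both end at $(I,J)$, their final excesses satisfy $r<r'$.*

*Proof.* In the second case, let $(i_0,j_0)$ be that cell. The rules force $\omega_{i_0j_0}>0$, and $s_{i_0j_0}=\tau<\tau'=s'_{i_0j_0}$. In the first case, put $(i_0,j_0)=(0,0)$.

Suppose the positions are ordered up to an index $t$ at which the staircases already differ. If $x_t<x'_t$, then $\lfloor x_t\rfloor+1\le\lceil x_t'\rceil$, and (7) gives $x_{t+1}\le x'_{t+1}$. If $x_t=x_t'$ is not an integer, both make the same forced move.

Otherwise both stand at the same tight cell $(i,j)$, with $i>i_0$ and $j>j_0$. Their potentials agree up to row $i_0$ and column $j_0$. By (8), $f_k<f_k'$ for $i_0<k\le i$, and $h_l<h_l'$ for $j_0<l\le j$. Hence $r<r'$.

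If the move is forced, it is the same for both. If the cell is free, then $r<0$ or $r'>0$, so $\tau=0$ or $\tau'=1$. The order is preserved in every case. The same comparison at $(I,J)$ gives the last claim. ∎

*Labels.* Label a type by $\sum_t(\lfloor x_t\rfloor+\lceil x_t\rceil)\le2N^2$. A column, slack or row move from row $i$ adds $2i$, $2i+1$ or $2i+2$ respectively. So the label depends only on the type, and is updated in $O(1)$ operations.

Given two distinct types of one level, choose a staircase of each. By Lemma B.1, one lies below the other at every index. The lower one has the smaller kind at the first move where the types differ. It is therefore to the left, and its label is strictly smaller.

*Descriptions.* Consider the staircases of a given type, ending at $(i,j)$. We claim that $\lambda=f_i$ ranges over an interval $\Lambda$, and that
$$r=u\,e^{\lambda/\rho_2}-v\,e^{-\lambda/\rho_1}.$$
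Here $v>0$, and $u>0$ except just after a slack move. When $u>0$, the excess increases strictly with $\lambda$ and vanishes at $\lambda_0=\frac{\rho_1\rho_2}{\rho_1+\rho_2}\log\frac vu$. This is the translation formula of Séjourné et al. (2022).

At the root, $\Lambda=\mathbb R$, $u=\beta_1e^{-\mathrm C_{11}/\rho_2}$ and $v=\alpha_1$. For a column or row move from a free cell, first intersect $\Lambda$ with the half-line bounded by $\lambda_0$ on which the move is legal. Discard the child if the result is empty. Then update as follows.

- A column move adds $\beta_{j+1}e^{-\mathrm C_{i,j+1}/\rho_2}$ to $u$.
- A row move replaces $(\Lambda,u,v)$ by $(\Lambda+\Delta_{ij},\ ue^{-\Delta_{ij}/\rho_2},\ ve^{\Delta_{ij}/\rho_1}+\alpha_{i+1})$.
- A slack move is possible exactly when the cell is free, $\lambda_0\in\Lambda$ and $\omega_{ij}>0$. It gives $\Lambda=(\lambda_0+\Delta_{ij}-\omega_{ij},\ \lambda_0+\Delta_{ij})$, $u=0$ and $v=\alpha_{i+1}$.

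The claim follows by induction. A node is described by its cell, its last move, its label and $(\Lambda,u,v)$, where we record which endpoints belong to $\Lambda$. Every staircase can be continued, so all leaves are at $(I,J)$.

*Comparisons.* By Lemma B.1, the balanced staircase is unique. Leaves to the left of its type have $r<0$ throughout $\Lambda$, and leaves to the right have $r>0$ throughout $\Lambda$. Locating $\lambda_0$ relative to $\Lambda$ decides the comparison. ∎

### B.3 Multiscale search: Proof of Proposition 4.5

By appending chains below the leaves, we may assume $H=2^D$. Put $w=\log_2(2W)$.

*Bad edges.* For $0\le k\le D$, divide the edges into *$k$-blocks* of $2^k$ consecutive levels. Fix a block and a node $v$ in it, the two boundary levels included. The labels of the leftmost and rightmost descendants of $v$ on the last level of the block bound an interval of integers. The *key* of $v$ is the element of this interval divisible by the highest power of $2$. It is unique, and it is computed in $O(2^k+w)$ operations.

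We avoid the term $w$ by testing keys without computing them afresh. When $W$ is polynomial in $H$, as in our application, the key is read in $O(1)$ operations from the leading differing binary digit of two integers, using tables of size $O(H)$. For larger $W$ we count this word operation at unit price. So a key costs $O(2^k)$.

An edge is *$k$-bad* if its endpoints have different keys in its block. At the extra scale $k=D+1$ there is one block, and an edge is bad if it is not on the path to $z$.

The intervals are nested along a downward path, and those of siblings are disjoint. When the key changes along a path, its power of $2$ strictly decreases. This gives three facts.

1. At most one edge below a node $v$ is not $k$-bad. Let $\mathrm{next}_k(v)$ be its lower end, or the leftmost child of $v$ if there is no such edge. It costs $O(2^k)$.
2. One can test in $O(2^k)$ operations whether a downward path inside a block has a $k$-bad edge. For $k\le D$, compare the keys of its ends. For $k=D+1$, compare $z$ with the extreme leaves below its lower end. Bisection then finds the first bad edge in $O(2^kD)$ operations.
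3. For $k\le D$, the path to $z$ has at most $w2^{D-k}$ edges that are $k$-bad.

*The algorithm.* We define a process $\texttt{Walk}_k(u)$ that outputs the successive iterates of $\mathrm{next}_k$ from $u$, down to a leaf. The process $\texttt{Walk}_0$ computes them directly. For $k\ge1$, let $B_k=2^kD$.

> **Algorithm 1** – $\texttt{Walk}_k(u)$
>
> Start $\texttt{Walk}_{k-1}(u)$. Repeat the following round until a leaf is output.
>
> (a) Run the current subprocess for $B_k$ more operations, or until it ends.
>
> (b) Split its new output at the boundaries of $k$-blocks. Test the pieces in order, and output them as long as they have no $k$-bad edge.
>
> (c) If a piece has a bad edge, find the first one and let $v$ be its upper end. Output the path down to $v$, then $\mathrm{next}_k(v)$. Discard the subprocess and its remaining output, and start $\texttt{Walk}_{k-1}(\mathrm{next}_k(v))$.

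By Fact 1 the output is as claimed. In particular, $\texttt{Walk}_{D+1}(\text{root})$ outputs the path to $z$.

*Running time.* A *segment* is a set of consecutive non-leaf ancestors of $z$. It is *$k$-admissible* if $\mathrm{next}_k$ maps each of its nodes, except possibly the last, to the following one. For such a segment $S$, start $\texttt{Walk}_k$ at its first node. Let $T_k(S)$ be the time until the process outputs $\mathrm{next}_k$ of its last node.

Cut $S$ after each node $v$ at which step (c) occurs. The resulting segments $S_1,\dots,S_q$ are $(k-1)$-admissible, and each is served by one subprocess. The subprocess for $S_l$ runs for at most $T_{k-1}(S_l)/B_k+1$ rounds. The costs are as follows.

- Step (a) costs $B_k$ per round, plus $O(k)$ to suspend and resume the nested processes.
- The number of tests in step (b) is at most the number of rounds plus $|S|/2^k+1$.
- Step (c) costs $O(B_k)$ and occurs at most $q$ times.
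- The output costs $O(|S|)$.

Hence, for an absolute constant $c$,
$$T_k(S)\le\Big(1+\frac cD\Big)\sum_{l=1}^qT_{k-1}(S_l)+c|S|+cqB_k.\tag{9}$$

Suppose $S$ is cut between $v$ and the next node $v^+$ of $S$. Then the edge $(v,\mathrm{next}_{k-1}(v))$ is $k$-bad. If $(v,v^+)$ is not $(k-1)$-bad, these two edges coincide. So every cut lies on an edge of the path to $z$ that is $k$-bad or $(k-1)$-bad.

Start from the whole path at scale $D+1$, and cut recursively. This path has no $(D+1)$-bad edge. By Fact 3, the number of segments at scale $k-1$ is at most
$$1+\sum_{j=k-1}^Dw2^{D-j}\le w2^{D-k+3}.$$
Let $\Theta_k$ be the sum of $T_k$ over the segments at scale $k$. Then $\Theta_0=O(H)$, and (9) gives
$$\Theta_k\le(1+c/D)\,\Theta_{k-1}+cH+8cwHD.$$
Since $(1+c/D)^{D+1}=O(1)$, we conclude that $\Theta_{D+1}=O(HD^2w)$. ∎

### B.4 Exact solver: Proof of Theorem 4.1

Propositions 4.4 and 4.5, with $W=2N^2$, find the type of the balanced staircase in $O(N\log^3N)$ operations. To recover the potentials, start from $\lambda_0$ at the leaf and go up the tree. A column move leaves $\lambda$ unchanged, a row move subtracts $\Delta_{ij}$, and a slack move resets it to the parent's $\lambda_0$. Proposition 4.3 then gives the plan. For SUOT, project and sort in each direction first.

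The Hellinger-Kantorovich cost $c(|s-t|)$ takes the value $+\infty$, so we reduce it to a finite cost. Points with no partner at finite cost carry no transported mass, and are removed. For the remaining points, (4) holds on the pairs of finite cost.

If $\pi_{ij}>0$, then $f_i\ge h_j$, so $a_i\le\alpha_i$ or $b_j\le\beta_j$. Hence $m(\pi)\le m(\alpha)+m(\beta)$. Let $\ell$ be the logarithm of the ratio of this bound to the smallest weight. Then $f_i\ge-\rho_1\ell$ and $h_j\le\rho_2\ell$.

Let $z_*<\pi/2$ be the largest distance in a pair of finite cost, which a linear scan of the sorted points finds. Using one such pair for $i$ and one for $j$, we get for all $i,j$
$$f_i-h_j\le B\triangleq2c(z_*)+(\rho_1+\rho_2)\ell.$$
Continue $c$ affinely beyond $z_*$, with a slope at least $c'(z_*)$ and large enough that its value at $\pi/2$ exceeds $B$. The new cost is finite and convex. The same potentials satisfy (4) for it, with strict inequality on the formerly forbidden pairs. So the two problems have the same solutions. ∎

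### B.5 Hardness: Proof of Theorem 4.6

Number the nonzero entries of $A$ by $k=1,\dots,M$. Let entry $k$ lie in row $e_k$ and have sign $\varsigma_k$. Let $G_v$ be the set of entries in column $v$, and let $k\mapsto k^+$ permute each $G_v$ cyclically. Encode the pairs $(e,\pm)$, for nonzero rows $e$, by distinct integers $[e,\pm]$ in $\{1,\dots,2M\}$. Take $\alpha$ and $\beta$ uniform on the points
$$X_k=(k,\ k,\ [e_k,\varsigma_k])\qquad\text{and}\qquad Y_k=(k,\ k^+,\ [e_k,-\varsigma_k])$$
respectively.

Suppose $Ax=0$ with $x\ge0$ nonzero, scaled so that $\sum_v|G_v|x_v=1$. Give mass $x_v$ to $X_k$ and to $Y_k$ for each $k\in G_v$. The two resulting probability measures have the same three coordinate marginals. Each has divergence at most $\log M$ from the uniform measure. So $V\le2\rho\log M$ and $Z\ge1/M$.

Conversely, take any probability weights $\mu_k$ on $X_k$ and $\nu_k$ on $Y_k$. Let $E$ be the sum of the three $\ell^1$ distances between their coordinate marginals. Coordinates are integers, so $E\le6\,\mathrm{SOT}(\mu,\nu)$. Write $E=E'+\sum_vE_v$, where $E'$ comes from the third coordinate and
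$$E_v=\sum_{k\in G_v}\big(|\mu_k-\nu_k|+|\nu_k-\mu_{k^+}|\big).$$

Let $x_v$ be the average of $\mu_k$ over $G_v$, so that $\|x\|_1\ge1/M$. For $k\in G_v$, both $\mu_k$ and $\nu_k$ are within $E_v$ of $x_v$. Reading the third marginal at the points $[e,+]$ gives
$$\|Ax\|_1\le E'+\sum_v|G_v|E_v\le ME.$$
Therefore $\gamma(A)\le6M^2\,\mathrm{SOT}(\mu,\nu)$.

If $\gamma(A)\ge\varepsilon$, it follows that $V\ge\varepsilon/(6M^2)=2\rho\log(2M)$, and so $Z\le1/(2M)$. By (2), the values of USOT in the two cases are separated by a gap of at least $\rho/M$. ∎
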